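# On the Sparsity of Random Feature Maps Between Bochner's and Polya's Characterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random Fourier map applies to every stationary kernel $k$ and estimates it with variance $1-k^2$. The random binning map has the smaller variance $k-k^2$, but it applies only to special, nonsmooth kernels. We determine how many nonzero features are needed to obtain the second variance, up to a constant, for smooth kernels. For the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, an unbiased map with $s$ nonzero complex entries per point can do so if and only if $s\ge\min\{2\nu,d+1\}$. Below this threshold, the smallest variance of a unit-norm map at distances beyond $r$ has the exact order $r^{-4\nu(s-1)/(2\nu-s+1)}$. The same threshold and exponent govern a general class of Sobolev kernels, which need not be isotropic, nonnegative, or of product form.

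The obstruction is topological. It also shows that many Polya kernels cannot be binned isotropically in the plane, whatever the shape of the bins. In the gamma family, isotropic binning is possible exactly when the shape parameter is at most 2.

## 1 Introduction

A continuous positive-definite function $k$ on $\mathbb R^d$ with $k(0)=1$, henceforth a *kernel*, is by Bochner's theorem the Fourier transform of a probability measure, its spectral measure. If $d=1$ and $k$ is even, convex on $[0,\infty)$, and vanishes at infinity, then Polya's criterion gives a second representation,
$$k(r)=\int_0^\infty\max\{0,1-|r|/t\}\,dF(t),\tag{1}$$
where $F$ is a distribution function on $(0,\infty)$.

Each representation yields a random vector $z(x)$ such that $\tilde k(x,y)=\langle z(x),z(y)\rangle$ has mean $k(x-y)$. These are the random Fourier and random binning maps of Rahimi and Recht [13]. Chen, Cheng and Liu [6] compared them through the identities
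$$\operatorname{Var}\tilde k=1-k^2\quad\text{(Fourier)},\qquad \operatorname{Var}\tilde k=k-k^2\quad\text{(binning)}.$$
Both variances vanish at $x=y$, but only the second is also small for distant points. For an $n\times n$ kernel matrix $K$ and $D$ independent samples, binning therefore satisfies
$$E\Big\|\frac1D\sum_{l=1}^D\widetilde K^{(l)}-K\Big\|_F^2\le\frac CD\Big(\sum_{i,j}K_{ij}-\|K\|_F^2\Big)\tag{2}$$
with $C=1$. The Fourier map has $n^2$ in place of $\sum K_{ij}$, which on well-spread data is larger by a factor of order $n$. The authors of [6] identify the remaining advantage of the Fourier map as its coverage of multidimensional kernels such as the Matérn family. They pose the design of bins for non-product kernels as a challenge.

In this paper we determine the number of nonzero entries that this extension requires. For the Matérn kernel, (2) is attainable with $s$ nonzeros per sample if and only if $s\ge\min\{2\nu,d+1\}$. We also find the best decay of the variance for every smaller $s$. Table 1 lists the cases in common use.

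*Table 1: Variance at distances beyond a large $r$, for unit-norm maps of the Matérn kernel with $d\ge4$. Every entry other than $O(k)$ is the optimal order.*

| | $s=1$ | $s=2$ | $s=3$ | $s=4$ | $s\ge5$ |
|---|---|---|---|---|---|
| $\nu=1/2$ | $O(k)$ | $O(k)$ | $O(k)$ | $O(k)$ | $O(k)$ |
| $\nu=3/2$ | $1$ | $r^{-3}$ | $O(k)$ | $O(k)$ | $O(k)$ |
| $\nu=5/2$ | $1$ | $r^{-5/2}$ | $r^{-20/3}$ | $r^{-15}$ | $O(k)$ |

Earlier work on binning concerns one nonzero entry. Poisson hyperplanes and related tessellations realize the exponential kernel and its scale mixtures [14, 2, 12], which include the Matérn kernels with $\nu\le1/2$. Charikar [5] observed that a collision probability $k$ must make $1-k$ a pseudometric, and this excludes $\nu>1/2$. Our lower bound extends the smoothness restriction to every $s$. The related realizability problem in geostatistics is studied in [7, 8].

The closest work is that of Kapralov, Nouri, Razenshteyn, Velingker and Zandieh [11], who obtain smooth kernels by weighting the bins. Their kernels are tensor products generated by the chosen weight, and their smooth maps have a random norm $\|z(x)\|$, so that (2) fails for $n=1$. Here the kernel is prescribed and the diagonal is exact.

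Several of our tools are borrowed. Lebesgue's covering theorem and staggered grids come from dimension theory [10], and the count $d+1$ is familiar from lattice filtering [1] and rounding schemes [15]. Nested staggered grids are used by Chan [4]. Lemma 5 inverts covariance tapering [9] by a Neumann series, as in Wiener's lemma.

Section 2 states the characterization and proves the lower bound. Section 3 constructs the maps, Section 4 treats examples, and Section 5 concludes.

## 2 A Characterization by Sparsity

A *feature map* for $k$ is a jointly measurable random function $z$ from $\mathbb R^d$ to complex $\ell^2$ such that $E\,\tilde k(x,y)=k(x-y)$. It is *$s$-sparse* if, for each $x$, the vector $z(x)$ almost surely has at most $s$ nonzero entries. If also $\|z(x)\|=1$ almost surely, we call it an *$s$-map*. The complex Fourier map and the binning map are both 1-maps. Every $s$-map satisfies
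$$\operatorname{Var}\tilde k=E|\tilde k|^2-|k|^2\le1-|k|^2 .$$

We write $g(x)=\int e^{\mathrm i\omega\cdot x}\hat g(\omega)\,d\omega$, and use $\lesssim$ and $\asymp$ for inequalities up to constants. For $\nu>0$, put
$$\sigma=2\nu,\qquad w(\omega)=(1+|\omega|)^{-d-\sigma}.$$
A real kernel $k$ is a *Sobolev kernel of order $\nu$* with *envelope* $\mathcal E$ if:

1. it has a spectral density $\hat k\asymp w$, so that its reproducing kernel Hilbert space is $H^{\nu+d/2}$;
2. outside some ball it is smooth, with $|\partial^\alpha k(x)|\le C_\alpha\mathcal E(|x|)$ for all $\alpha$.

Here $\mathcal E$ is positive and nonincreasing, decays faster than every power, and satisfies $\mathcal E(r)\lesssim\mathcal E(r+1)$.

The Matérn kernel $k_\nu(|x|)$, where $k_\nu(r)=2^{1-\nu}r^\nu K_\nu(r)/\Gamma(\nu)$, is an example with $\mathcal E=k_\nu$. Its density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$, and for $r\ge1$ all its derivatives are $\lesssim r^{\nu-1/2}e^{-r}\asymp k_\nu(r)$. Wendland's kernels and anisotropic Matérn kernels are further examples.

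**Theorem 1.** *Let $k$ be a Sobolev kernel of order $\nu$ on $\mathbb R^d$, and let $s$ be a positive integer.*

*(a) If $s\ge\min\{2\nu,d+1\}$, then $k$ has an $s$-map with $E|\tilde k(x,y)|^2\le C\,\mathcal E(|x-y|)$ for all $x,y$.*

*(b) If $s<\min\{2\nu,d+1\}$, put*
$$\beta=\frac{4\nu(s-1)}{2\nu-s+1},\qquad V(r)=\sup_{|x-y|\ge r}\operatorname{Var}\tilde k(x,y).$$
*Every $s$-map for $k$ has $V(r)\ge cr^{-\beta}$ for all large $r$, and some $s$-map has $V(r)\le Cr^{-\beta}$.*

*The constants $c,C>0$ depend only on $k$, $\mathcal E$, $d$ and $s$.*

The lower bound is proved in Section 2.1, and the upper bounds in Sections 3.3 and 3.4. We first note the consequence for (2), which needs no assumption on $\|z(x)\|$.

**Corollary 2.** *The Matérn kernel on $\mathbb R^d$ has an $s$-sparse feature map satisfying (2) on all data sets, for some constant $C$, if and only if $s\ge\min\{2\nu,d+1\}$.*

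*Proof.* The left side of (2) equals $D^{-1}\sum_{i,j}\operatorname{Var}\tilde k(x_i,x_j)$. By taking $n=1$ and $n=2$, we see that (2) is equivalent to $\operatorname{Var}\tilde k\le C(k-k^2)$. The map in Theorem 1(a) has variance at most $\min\{1-k^2,Ck\}\lesssim k(1-k)$. Conversely, the inequality at $x=y$ forces $\|z(x)\|=1$ almost surely. It also forces $V$ to decay exponentially, which Theorem 1(b) excludes below the threshold. ∎

### 2.1 Lower Bound

We use Lebesgue's covering theorem [10]: *if finitely many sets, all open or all closed, cover the cube $[0,L]^s$, and no point lies in more than $s$ of them, then one of the sets meets two opposite faces.*

The next result assumes no continuity or stationarity of the map, and nothing about the shape of its bins.

**Theorem 3.** *Let $s\le d$ and $\sigma>s$. Suppose that the spectral measure of $k$ satisfies $\mu\{|\omega|>R\}\le AR^{-\sigma}$ for $R\ge1$. Then every $s$-map for $k$ satisfies*
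$$\sup_{|x-y|\ge r}E|\tilde k(x,y)|^2\ge c\,r^{-2\sigma(s-1)/(\sigma-s+1)},\qquad r\ge1,$$
*where $c>0$ depends only on $s$, $\sigma$ and $A$.*

*Proof.* Restriction to a coordinate subspace projects $\mu$ and preserves the hypothesis, so we assume $d=s$. We replace $z(x)$ by a fixed basis vector whenever it is not an $s$-sparse unit vector. Put $L=sr$.

*Step 1: smoothing.* Let $\phi$ be a Schwartz function whose Fourier multiplier takes values in $[0,1]$, equals 1 for $|\omega|\le1$, and vanishes for $|\omega|\ge2$. For $R\ge1$, put
$$\phi_R=R^s\phi(R\,\cdot),\qquad z_R=z*\phi_R,\qquad \Delta_R=z_{2R}-z_R .$$
Since $\|z\|=1$, the function $z_R$ is $CR$-Lipschitz. By the spectral representation, both $E\|z(x)-z_R(x)\|^2$ and $E\|\Delta_R(x)\|^2$ are at most $AR^{-\sigma}$.

Because $\Delta_R=\Delta_R*\phi_{4R}$, the Cauchy–Schwarz inequality gives
$$\|\Delta_R(x)\|^2\lesssim\int\|\Delta_R(t)\|^2\,|\phi_{4R}(x-t)|\,dt .$$
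Hence $E\sup\|\Delta_R\|^2\lesssim R^{-\sigma}$ on any ball of radius $1/R$. An $m$-dimensional cube $Q$ of side $L$, with $m\le s$, is covered by $O((LR)^m)$ such balls. Therefore
$$E\sup_Q\|\Delta_R\|\lesssim (L^mR^{m-\sigma})^{1/2}.$$

As $\sigma>s$, these bounds are summable over $R,2R,4R,\dots$. Thus $z_{2^jR}$ almost surely converges uniformly on $[0,L]^s$ to a continuous version of $z$, which we again call $z$. The $s$-sparse unit vectors form a closed set, so this version takes all its values there. For cubes $Q\subset[0,L]^s$ as above,
$$E\sup_Q\|z-z_R\|\lesssim (L^mR^{m-\sigma})^{1/2}.\tag{3}$$

*Step 2: nets on slices.* Define $\eta>0$ by $(s+1)(\sqrt s+3)^2\eta^2=1/2$. Consider the slices
$$H_{lj}=\{x\in[0,L]^s:x_l=jr\},\qquad 1\le l\le s,\quad 0\le j\le s .$$
Take $R=(C_1L^{s-1})^{1/(\sigma-s+1)}$ with $C_1$ large. By (3) with $m=s-1$ and Markov's inequality, with probability at least $1/2$ we have $\|z-z_R\|\le\eta$ on all slices.

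Fix a deterministic $\eta/(CR)$-net of size $O((LR)^{s-1})$ in each slice. On the event just described, every $x$ in a slice has a net point $x'$ in that slice with $\|z(x)-z(x')\|\le3\eta$.

*Step 3: covering.* For each index set $I$ with $1\le|I|\le s$, define the relatively open set
$$U_I=\Big\{x\in[0,L]^s:\ \eta\min_{i\in I}|z_i(x)|>\max_{i\notin I}|z_i(x)|\Big\}.$$
These sets cover the cube, because we may take $I$ to be the support of $z(x)$. The sets $I$ for which $x\in U_I$ form a chain under inclusion, so there are at most $s$ of them.

Apply Lebesgue's theorem to a finite subcover by connected components of the $U_I$. Some component meets two opposite faces. By connectedness, it meets all of $H_{l0},\dots,H_{ls}$ for some $l$.

On $U_I$, the vector $z(x)$ is within $\sqrt s\,\eta$ of the subspace $\mathbb C^I$. On the event of Step 2, we thus obtain $s+1$ net points, at mutual distances at least $r$, whose feature vectors are within $(\sqrt s+3)\eta$ of $\mathbb C^I$. Their projections onto $\mathbb C^I$ are linearly dependent. By the choice of $\eta$, their Gram matrix has an eigenvalue at most $1/2$. Its diagonal entries are 1, so by Gershgorin's theorem some off-diagonal entry has modulus at least $1/(2s)$.

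There are $O((LR)^{2(s-1)})$ pairs of net points. Hence one pair at distance at least $r$ has $E|\tilde k|^2\gtrsim(LR)^{-2(s-1)}$. Finally, $LR\asymp r^{\sigma/(\sigma-s+1)}$. ∎

A Sobolev kernel satisfies the hypothesis with $\sigma=2\nu$, and $k^2$ decays faster than every power. This proves the lower bound in Theorem 1(b).

## 3 Random Feature Maps

We first build a map with the required sparsity and decay, whose kernel is at least as smooth as $k$. A Fourier phase then corrects that kernel to $k$ without adding nonzero entries. Intermediate kernels may be complex. A countable convex combination of kernels of $s$-maps again has an $s$-map, obtained by choosing one of the maps at random.

### 3.1 Averaging and Scaling

Fix an integer $M>\sigma$. Let $B$ be a random $d\times d$ matrix with a smooth density $p$ supported in $\{\|B-I\|\le1/2\}$. For $v\ne0$, the vectors $Bv$ and $B^Tv$ have lengths between $|v|/2$ and $2|v|$, and densities $\lesssim|v|^{-d}$.

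Call a kernel *regular* if its spectral measure, restricted to $|\omega|\ge1$, has a density $\lesssim w$.

**Lemma 4.** *Let $z$ be an $s$-map whose mean inner product depends only on $x-y$. Suppose that there is a random variable $\Lambda\ge1$ with $\Pr(\Lambda>T)\lesssim T^{-\sigma}$, such that $z$ is $C^M$ on $\{|x|\le c/\Lambda\}$ with $M$-th derivatives of norm $\lesssim\Lambda^M$. If $B$ is independent of $z$, then $z(Bx)$ has a regular kernel.*

*Proof.* The kernel of $z$ is continuous by bounded convergence. Let $\mu$ be its spectral measure. The mean squared $M$-th difference of $z$ at the origin, with step $t$ in coordinate $l$, is
$$\int|e^{\mathrm it\omega_l}-1|^{2M}d\mu(\omega)\lesssim E\min\{1,(t\Lambda)^{2M}\}\lesssim t^\sigma .$$
Summing over $l$ and averaging over $0<t<1/R$ gives $\mu\{|\omega|\ge R\}\lesssim R^{-\sigma}$. The spectral measure for $z(Bx)$ is the law of $B^T\omega$, where $\omega\sim\mu$. Its density at $\xi\neq0$ is $\lesssim|\xi|^{-d}\mu\{|\omega|\ge|\xi|/2\}$. ∎

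Define $\|g\|_w=\operatorname{ess\,sup}|\hat g|/w$. Since $w*w\lesssim w$, we have $\|g_1g_2\|_w\lesssim\|g_1\|_w\|g_2\|_w$. Since also $w(\omega-\xi)\asymp w(\omega)$ for $|\xi|\le1$, every regular kernel $\kappa$ satisfies $\|\kappa g\|_w\lesssim\|g\|_w$.

Fix a smooth, real, even function $\chi$ that equals 1 for $|x|\le1$ and vanishes for $|x|\ge2$. Put $\chi_R=\chi(\cdot/R)$.

**Lemma 5.** *Let $z$ be an $s$-map with a regular kernel $\kappa$. Let $g$ be supported in $\{|x|\le R\}$, where $R\ge1$, and suppose that $aw\le\hat g\le Aaw$ for some $a>0$. Then $g/g(0)$ has an $s$-map of the form $e^{\mathrm i\omega\cdot x}z(x/L)$ with random $\omega$. One may take*
$$L=CR^{(d+1)(d+\sigma+1)/\sigma},$$
*where $C\ge1$ depends on $A$ and $\kappa$, but not on $a$ or $R$.*

*Proof.* Let $u=\chi_R\,(1-\kappa(\cdot/L))$, and let $\mu_L$ be the spectral measure of $\kappa(\cdot/L)$. Then
$$\hat u(\omega)=\int\big[\hat\chi_R(\omega)-\hat\chi_R(\omega-\xi)\big]\,d\mu_L(\xi).$$
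We have $|\hat\chi_R|\lesssim R^dw$ and $|\nabla\hat\chi_R|\lesssim R^{d+1}w$.

Put $t=L^{-\sigma/(d+\sigma+1)}\in[1/L,1]$. The region $|\xi|\le t$ contributes $\lesssim tR^{d+1}w(\omega)$. On $|\xi|>t$, the measure $\mu_L$ has density
$$\lesssim L^{-\sigma}|\xi|^{-d-\sigma}\lesssim L^{-\sigma}t^{-d-\sigma}w(\xi)=t\,w(\xi),$$
so this region contributes $\lesssim tR^dw(\omega)$. Hence $\|u\|_w\lesssim tR^{d+1}$, which is as small as we wish when $C$ is large.

The series $g_1=g\sum_{j\ge0}u^j$ therefore converges, with $\|g_1-g\|_w\le a$. Since $\hat g$ and $\hat u$ are real, $\hat g_1\ge0$. On the support of $g$ we have $1-u=\kappa(\cdot/L)$, so $g=g_1\,\kappa(\cdot/L)$ everywhere. Draw $\omega$ independently of $z$ from the density $\hat g_1/g(0)$. ∎

### 3.2 Staggered Binning Map

Let $W$ be the set of walls of the unit grid, that is, the points with an integer coordinate. Define
$$\varrho(x)=\Big(\sum_{l=1}^d\sin^{-2}(\pi x_l)\Big)^{-1/2},$$
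with $\varrho=0$ on $W$. This function is Lipschitz, at most 1, and comparable to $\operatorname{dist}(x,W)$. Differentiation gives $|\partial^\alpha\varrho|\lesssim\varrho^{1-|\alpha|}$ off $W$. Hence $\varrho^{M+1}$ is $C^M$, and so is its restriction to any cell, extended by zero. The derivatives are $\lesssim\varrho^{M+1-|\alpha|}$.

Let $\mathbf 1=(1,\dots,1)$. For $1\le m\le d+1$,
$$\operatorname{vol}\Big\{x\in[0,1)^d:\ \max_{0\le i<m}\varrho\big(x-\tfrac im\mathbf 1\big)\le t\Big\}\lesssim t^m,\tag{4}$$
and for $m=d+1$ the set is empty when $t$ is small. Indeed, each $i$ requires a coordinate within $O(t)$ of $i/m+\mathbb Z$, and for small $t$ one coordinate cannot serve two values of $i$.

Now take $s\le d+1$ grids. For $0\le i<s$, put $\varrho_i(x)=\varrho(x-\frac is\mathbf 1)$, and let $\rho=\max_i\varrho_i$. Define
$$\psi_i=\varrho_i^{M+1}\Big(\sum_{i'}\varrho_{i'}^{2M+2}\Big)^{-1/2}$$
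on the cube $\frac is\mathbf 1+(0,1)^d$, and $\psi_i=0$ elsewhere. The *staggered map* is
$$Z(x)=\big(\psi_i(x-a)\big)_{0\le i<s,\ a\in\mathbb Z^d}.$$
Wherever $\rho>0$, it is an $s$-sparse unit vector and is $C^M$, with $\|\partial^\alpha Z\|\lesssim\rho^{-|\alpha|}$. If $s=d+1$, then $\rho$ is bounded below and these derivatives are bounded.

For $\theta$ uniform on $[0,1)^d$, the $s$-map $Z(x+\theta)$ has the kernel
$$\kappa_0(v)=\sum_i\int\psi_i(x+v)\,\psi_i(x)\,dx .$$
This kernel is even, positive on $(-1,1)^d$, and zero elsewhere.

**Lemma 6.** *If $\min\{\sigma,d+1\}\le s\le d+1$, then the kernel $\kappa(v)=E\kappa_0(Bv)$ of $Z(Bx+\theta)$ is regular. The inner product of this map vanishes when $|x-y|>2\sqrt d$.*

*Proof.* Apply Lemma 4 with $\Lambda=1/\rho(\theta)$. By (4), $\Pr(\Lambda>T)\lesssim T^{-s}$, and $\Lambda$ is bounded if $s=d+1$. The last assertion holds because each cell has diameter $\sqrt d$. ∎

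### 3.3 Linked Binning Map

Lemmas 5 and 6 prove Theorem 1(a) for compactly supported kernels. To reproduce the tail of a general kernel, we occasionally let two distant cells share an entry. In this subsection, $s$ and $\kappa$ are as in Lemma 6.

**Lemma 7.** *For each $h\in\mathbb R^d$ with $|h|\ge3\sqrt d$, there is a real function $\Psi_h$ with the following properties.*

*(i) On the ball $|v-h|\le1/12$, the function $\Psi_h$ is bounded below by a positive constant and each of its derivatives is bounded, uniformly in $h$.*

*(ii) For every complex $\zeta$ with $|\zeta|=1$, there is an $s$-map with kernel*
$$\kappa(v)+\tfrac12\zeta\,\Psi_h(v)+\tfrac12\bar\zeta\,\Psi_h(-v).$$
*Its inner product vanishes unless $v=x-y$ is within $4\sqrt d$ of $0$, $h$ or $-h$.*

*Proof.* Fix $\ell\in\mathbb Z^d\setminus\{0\}$. Each coset of $\mathbb Z\ell$ in $\mathbb Z^d$ has two partitions into pairs $\{a,a+\ell\}$. Choose between them by a fair coin. For each pair and each $i$, replace the two corresponding entries of $Z$ by the single entry
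$$\psi_i(x-a)+\zeta\,\psi_i(x-a-\ell).$$
The two terms have disjoint supports, so norm and sparsity are preserved. After averaging over the coin and $\theta$, the kernel is
$$\kappa_0(v)+\tfrac12\zeta\,\kappa_0(v-\ell)+\tfrac12\bar\zeta\,\kappa_0(v+\ell).$$

Let $\varphi\ge0$ be smooth and supported in $(-\frac23,\frac23)^d$, with $\sum_{\ell\in\mathbb Z^d}\varphi(\cdot-\ell)=1$. Draw $B$, choose $\ell$ with probability $\varphi(Bh-\ell)$, and evaluate the preceding map at $Bx+\theta$. We have $\ell\ne0$ because $|Bh|>\sqrt d$. The resulting kernel has the form in (ii), with
$$\Psi_h(v)=\sum_\ell\int\kappa_0(Bv-\ell)\,\varphi(Bh-\ell)\,p(B)\,dB .$$
A nonzero inner product requires $Bv$ to be within $\sqrt d$ of $0$ or $\pm\ell$. Since $|Bh-\ell|\le\sqrt d$, this proves (ii).

If $|v-h|\le1/12$, then $Bv-\ell\in[-\frac56,\frac56]^d$, where $\kappa_0$ is bounded below. To bound the derivatives, put
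$$S=I-\frac{(v-h)h^T}{h\cdot v},\qquad\text{so that}\qquad Sv=h,\qquad Sh=h-\frac{|h|^2}{h\cdot v}(v-h).$$
Substituting $BS$ for $B$ gives
$$\Psi_h(v)=\sum_\ell\int\kappa_0(Bh-\ell)\,\varphi(BSh-\ell)\,p(BS)\,|\det S|^d\,dB .$$
Now $v$ occurs only in smooth factors. The $v$-derivatives of $S$ and $Sh$ are bounded uniformly in $h$, and $\|S-I\|\le1/2$. The integral is thus over a fixed bounded set, and for each $B$ at most $2^d$ values of $\ell$ contribute. Differentiating under the integral proves (i). ∎

*Proof of Theorem 1(a).* We may assume $s\le d+1$. Take a smooth partition of unity $\{\pi_h\}$ consisting of translates of one function over a fine lattice, with $\pi_h$ supported in $|v-h|<1/12$. For large $R$, put
$$k_h=\pi_h(1-\chi_R)\,k,\qquad q_h=k_h/\Psi_h .$$
We keep only those $h$ for which $k_h\ne0$. They satisfy $|h|\ge R-1$.

By Lemma 7(i), each derivative of $k_h$ and $q_h$ is $O(\mathcal E(|h|))$, uniformly in $h$ and $R$. Both functions are supported in a ball of fixed radius, so
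$$\|k_h\|_w+\|q_h\|_w\lesssim\mathcal E(|h|).$$
Let $q_h^+$ be the function with transform $|\hat q_h|$, and put $a_h=q_h^+(0)\lesssim\mathcal E(|h|)$.

Draw $\omega$ from the density $|\hat q_h|/a_h$. Take the map of Lemma 7 with $\zeta=\hat q_h(\omega)/|\hat q_h(\omega)|$, and multiply it by $e^{\mathrm i\omega\cdot x}$. Since $q_h$ is real, the result is an $s$-map with kernel $g_h/a_h$, where
$$g_h(v)=\kappa(v)\,q_h^+(v)+\tfrac12k_h(v)+\tfrac12k_h(-v).$$

As $(1-\chi_R)k$ is even, the remainder is
$$g=k-\sum_hg_h=\chi_Rk-\kappa\sum_hq_h^+ .$$
It has compact support and a real transform. Moreover, $\|k-g\|_w\lesssim\sum_{|h|\ge R-1}\mathcal E(|h|)$, which tends to zero as $R\to\infty$. Fix $R$ so large that $\hat g\asymp w$. By Lemmas 5 and 6, $g/g(0)$ has an $s$-map whose inner product vanishes beyond a fixed distance.

Mix these maps with the probabilities $g(0)$ and $a_h$, which sum to $k(0)=1$. The mixture has kernel $k$. When $v=x-y$ is large,
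$$E|\tilde k(x,y)|^2\le\Pr\big(\tilde k(x,y)\ne0\big)\le\sum_{h:\ \min|v\pm h|\le4\sqrt d}a_h\lesssim\mathcal E(|v|).$$
For bounded $v$, the claim follows from $|\tilde k|\le1$. ∎

### 3.4 Nested Binning Map

Below the threshold, Theorem 3 shows that very long bins cannot be avoided. We make them thin, so that two distant points rarely share one.

**Lemma 8.** *Let $2\le s\le d$ and $\sigma>s$. There is an $s$-map with a regular kernel such that $\Pr(\tilde k(x,y)\ne0)\lesssim|x-y|^{-\beta}$.*

*Proof.* Put $m=s-1$, so that $\beta=2\sigma m/(\sigma-m)$. Choose an integer $b>2^\sigma$ with $b\equiv1\pmod m$.

*Step 1: the grids.* Let $\theta_1$ be uniform on $[0,b)^d$. Obtain $\theta_{j+1}$ from $\theta_j$ by adding $b^j$ times an independent uniform element of $\{0,\dots,b-1\}^d$. For $j\ge1$ and $0\le i<m$, define
$$W_{ij}=\theta_j+b^j\big(\tfrac im\mathbf 1+W\big),\qquad \varrho_{ij}(x)=b^j\varrho\big(b^{-j}(x-\theta_j)-\tfrac im\mathbf 1\big).$$
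The joint law of these grids is translation invariant. The congruence on $b$ gives $W_{i,j+1}\subset W_{ij}$. Put
$$\rho_j=\max_i\varrho_{ij},\qquad \delta_j=b^{-jm/(\sigma-m)} .$$

Let $\eta:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,\frac12]$, and zero on $[1,\infty)$. Define
$$\varphi_{ij}=\eta(\varrho_{ij})\;\eta\bigg(\frac{2m\,\varrho_{ij}^{M+1}}{\delta_j^{M+1}+\sum_{i'}\varrho_{i'j}^{M+1}}\bigg),\qquad u_i=\sum_{j\ge1}\ \prod_{l\le j}\varphi_{il}.$$
Almost surely each bounded set meets walls of only finitely many levels, so the sum is locally finite. We have the following facts.

1. $u_i\ge j$ in a neighborhood of $W_{ij}$.
2. If $u_i(x)>j-1$ for all $i$, then $\rho_j(x)<\delta_j$.
3. $|\partial^\alpha\varphi_{ij}|\lesssim\min\{1,\delta_j+\rho_j\}^{-|\alpha|}$ for $|\alpha|\le M$.

The first follows from the nesting of the walls, and the third from the derivative bounds for $\varrho$. Under the hypothesis of the second, $\varphi_{ij}(x)\ne0$ for all $i$. Summing the resulting $m$ inequalities
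$$2m\,\varrho_{ij}^{M+1}<\delta_j^{M+1}+\sum_{i'}\varrho_{i'j}^{M+1}$$
gives $\sum_i\varrho_{ij}^{M+1}<\delta_j^{M+1}$, as required.

*Step 2: the map.* Let $Z$ be the staggered map on $\mathbb R^m$ with $m+1=s$ grids. It is defined everywhere and has bounded derivatives up to order $M$. Consider $Z(u(x))$, where $u=(u_0,\dots,u_{m-1})$.

Each entry of $Z$ vanishes outside an open cube $Q=\prod_i(a_i,a_i+1)$. Choose an index $i(Q)$ minimizing $a_i$, and put $j(Q)=\max\{1,\lceil a_{i(Q)}+1\rceil\}$. By fact 1, the corresponding entry of $Z(u(x))$ vanishes near $W_{i(Q),j(Q)}$. Split it into separate entries, one for each cell of that grid. The splitting preserves the norm, the sparsity, and the norms of the derivatives. Call the resulting $s$-map $z$. The law of its inner product is translation invariant.

*Step 3: regularity.* Fix a ball about the origin so large that, whenever $W_{ij}$ misses it, $\varphi_{ij}$ vanishes on the unit ball. Let $J$ be the largest level at which some $W_{ij}$ meets the large ball, with $J=0$ if there is none. Put
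$$\lambda_l=\min\{1,\delta_l+\rho_l(0)\},\qquad \Lambda=\max\Big\{1,\ \max_{l\le J}\,2^{J-l}/\lambda_l\Big\}.$$
The functions $\rho_l$ are uniformly Lipschitz. Hence, on $|x|\le c/\Lambda$, fact 3 gives $|\partial^\alpha\varphi_{il}|\lesssim(2^{l-J}\Lambda)^{|\alpha|}$ for $l\le J$. Undifferentiated factors are at most 1, so Leibniz's rule yields, for $1\le|\alpha|\le M$,
$$|\partial^\alpha u_i|\lesssim\sum_{j\le J}\Big(\sum_{l\le j}2^{l-J}\Lambda\Big)^{|\alpha|}\lesssim\Lambda^{|\alpha|}.$$
By the chain rule, the same bound holds for $z$.

It remains to bound the tail of $\Lambda$. For $t<1$, the event $\lambda_l\le t$ requires both $\rho_l(0)\le t$ and $\delta_l\le t$. The latter means $b^{-lm}\le t^{\sigma-m}$. Thus (4) gives
$$\sum_l\Pr(J\ge l,\ \lambda_l\le t)\lesssim\sum_{l:\ \delta_l\le t}(t/b^l)^m\lesssim t^\sigma .$$
The bound by $t^\sigma$ also holds for $t\ge1$, because $\Pr(J\ge l)\lesssim b^{-l}$.

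The event $\{J\ge l,\lambda_l\le t\}$ is determined by $\theta_l$. Given $\theta_l$, only $O(1)$ hyperplanes of level $l$ meet the large ball, and each belongs to its own family's grid of level $l+n$ with probability $b^{-n}$. Therefore, for $T\ge1$,
$$\Pr(\Lambda>T)\le\sum_{n\ge0}\sum_l\Pr\big(J\ge l+n,\ \lambda_l\le2^n/T\big)\lesssim\sum_{n\ge0}b^{-n}(2^n/T)^\sigma\lesssim T^{-\sigma}.$$
By Lemma 4, the map $z(Bx)$ has a regular kernel.

*Step 4: collisions.* Let $r=|x-y|$ be large, and let $j\ge1$ be the largest integer with $\sqrt d\,b^j<r/2$. Suppose that $Bx$ and $By$ share a nonzero entry arising from $Q$. They lie in one cell of level $j(Q)$, so $j(Q)>j$. Hence all $a_i>j-1$, and fact 2 gives $\rho_j<\delta_j$ at both points.

Modulo $b^j\mathbb Z^d$, the point $Bx-\theta_j$ is uniform and independent of $B$. Since $r\asymp b^j$, the vector $B(y-x)$ has density $\lesssim b^{-jd}$ on the same torus. The pair $(Bx-\theta_j,By-\theta_j)$ thus has a density bounded by a constant times the uniform one. By (4), the collision probability is
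$$\lesssim(\delta_j/b^j)^{2m}=b^{-j\beta}\asymp r^{-\beta}.\qquad∎$$

*Proof of the upper bound in Theorem 1(b).* For $s=1$ we have $\beta=0$, and the Fourier map suffices. Let $s\ge2$, and suppose $\hat k\ge c_0w$. For $j\ge1$, put
$$k_j=(\chi_{2^jR}-\chi_{2^{j-1}R})\,k,\qquad \varepsilon_j=\|k_j\|_w .$$
For large $R$, the envelope bounds the $L^1$ norms of all derivatives of $k_j$, and gives $\varepsilon_j\le C_N(2^jR)^{-N}$ for every $N$. Fix $R$ with $\sum_j\varepsilon_j\le c_0/8$.

Then $g_0=\chi_Rk$ satisfies $\frac12c_0w\le\hat g_0\lesssim w$. The functions $g_j=k_j+(4\varepsilon_j/c_0)g_0$ satisfy $\varepsilon_jw\le\hat g_j\lesssim\varepsilon_jw$, and
$$k=\Big(1-\frac4{c_0}\sum_{j\ge1}\varepsilon_j\Big)g_0+\sum_{j\ge1}g_j .$$

Each $g_j$ is supported in $|x|\le2^{j+1}R$. Apply Lemma 5, with the map of Lemma 8, to each nonzero $g_j$. The scales $L_j$ grow at most like a power of $2^j$, whereas $g_j(0)$ decays faster than every such power. The corresponding mixture is an $s$-map for $k$ with
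$$E|\tilde k(x,y)|^2\lesssim\sum_{j\ge0}g_j(0)\,\big(L_j/|x-y|\big)^\beta\lesssim|x-y|^{-\beta}.\qquad∎$$

## 4 Example Kernels

### 4.1 Matérn Kernels in High Dimension

The constants in Section 3 depend on $d$. For Matérn kernels, the polynomial rates hold uniformly in the dimension.

**Theorem 9.** *Fix $\nu$ and $s$. Let $\gamma>0$ be arbitrary if $s\ge2\nu$, and let $\gamma=\beta$ otherwise. For every $d$, the Matérn kernel on $\mathbb R^d$ has an $s$-map with*
$$E|\tilde k(x,y)|^2\le C|x-y|^{-\gamma},$$
*where $C$ depends only on $\nu$, $s$ and $\gamma$.*

*Proof.* Let $X_a$ denote a gamma variable of shape $a$ and scale 1. The standard integral for $K_\nu$ gives $k_\nu(r)=E\exp(-r^2/(4X_\nu))$.

Fix an integer $N>\max\{\gamma,s\}$. By Section 3, the Matérn kernel on $\mathbb R^N$ has an $s$-map $z_N$ with second moment $\lesssim|x-y|^{-\gamma}$. Independently draw a standard Gaussian $N\times d$ matrix $G$, a standard Gaussian vector $g\in\mathbb R^d$, and a gamma variable $Y$ of shape $\nu+N/2$. Define
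$$z(x)=e^{\mathrm i\,g\cdot x/\sqrt{2Y}}\;z_N\big(Gx/\sqrt{2Y}\big).$$

With $r=|x-y|$, the variable $|G(x-y)|^2/2$ is distributed as $r^2X_{N/2}$. Hence, with independent gamma variables,
$$E\,\tilde k(x,y)=E\exp\Big(-\frac{r^2}{4Y}\cdot\frac{X_\nu+X_{N/2}}{X_\nu}\Big)=k_\nu(r).$$
The last step uses the beta–gamma identity that $YX_\nu/(X_\nu+X_{N/2})$ is gamma of shape $\nu$ (see, e.g., [3]). The second moment is $\lesssim r^{-\gamma}E(Y/X_{N/2})^{\gamma/2}$, and this expectation is finite because $N>\gamma$. ∎

For $d\ge s$, the lower bound is also uniform in $d$, since it uses only the restriction of the kernel to $\mathbb R^s$.

### 4.2 Kernels Constructed from Polya's Criterion

We now ask when one entry can attain (2) with $C=1$. A 1-map partitions space according to the position of its nonzero entry, and $|\tilde k|$ is the indicator that two points share a bin. Thus $E|\tilde k|^2=E|\tilde k|\ge|k|$. Variance at most $k-k^2$ therefore forces $k$ to be the collision probability of a random partition.

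On the line, every kernel (1) is such a probability [6]. In the plane, Lebesgue's theorem gives a restriction.

**Theorem 10.** *Let $d\ge2$, and let $k(x-y)=\Pr(x\sim y)$ for a random partition of $\mathbb R^d$. Suppose that $1-2k(v)+k(2v)\le A|v|^\tau$ for all $v$, where $\tau>2$. Then*
$$\sup_{|v|\ge L}k(v)\ge c\,L^{-2\tau/(\tau-1)},\qquad L\ge1 .$$

*Proof.* We restrict to a plane. Call $(x,v)$ *bad* if $x$ shares a bin with neither $x+v$ nor $x-v$. By inclusion–exclusion, this has probability at most $1-2k(v)+k(2v)\le A|v|^\tau$.

Let $\delta$ be the largest number among $L,L/2,L/4,\dots$ with $2AL\delta^{\tau-1}\le1/4$. Then $L/\delta\lesssim L^{\tau/(\tau-1)}$. Put $t=2^{-n}\delta$, and consider two families of pairs:

1. $x\in t\mathbb Z^2\cap[0,L]^2$ and $v\in t\{-2,\dots,2\}^2$.
2. $x$ lies on a side of $[0,L]^2$, the vector $v$ is parallel to that side with $|v|=2^{-i}\delta$ for some $1\le i\le n$, and the position of $x$ along the side is an odd multiple of $|v|$.

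The first family contains a bad pair with probability $O(L^2t^{\tau-2})$, which is at most $1/4$ for large $n$. For the second family, the probability is at most $2AL\sum_{i\ge1}(2^{-i}\delta)^{\tau-1}\le1/4$. With probability at least $1/2$, neither family contains a bad pair. We work on this event.

The bin of each lattice point in the square contains at least 13 points of the $5\times5$ block centered there. The blocks of the four corners of a lattice cell lie in one $6\times6$ block. Since $3\cdot13>36$, these corners belong to at most two bins.

Surround each lattice point by the closed square of side $t$, and unite the squares belonging to the same bin. This gives a closed cover of $[0,L]^2$ of multiplicity at most two. By Lebesgue's theorem, some bin contains lattice points on two opposite sides.

By the second family, a point at an odd multiple of $2^{-i}\delta$ along a side shares its bin with a point at a multiple of $2^{1-i}\delta$. Repeating this step, we find that the bin contains points of $\delta\mathbb Z^2$ on both sides. There are at most $2(L/\delta+1)^2$ such pairs. One of them therefore has collision probability $\gtrsim(\delta/L)^2$. ∎

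**Corollary 11.** *Let $k$ be given by (1), and let $d\ge2$. If $F$ has finite moments of all orders and $F(t)=O(t^\tau)$ for some $\tau>2$, then $k(|x-y|)$ is not the collision probability of any random partition of $\mathbb R^d$. If $F$ is a gamma distribution, such a partition exists if and only if the shape is at most 2.*

*Proof.* From (1), we have $1-2k(r)+k(2r)\le F(2r)$ and $k(r)\le1-F(r)$. Thus $k$ satisfies the inequality assumed in Theorem 10 and decays faster than every power. This proves the first assertion, which covers gamma shapes above 2.

For shape $a\le2$ and scale 1, the function $k''(r)=r^{a-2}e^{-r}/\Gamma(a)$ is completely monotone. So is $k$, because $k$ and $k'$ vanish at infinity. By Bernstein's theorem, $k$ is a mixture of the functions $e^{-\lambda r}$. Each of these is the collision probability of an isotropic Poisson hyperplane tessellation (see [14, 12]). ∎

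Among the kernels of [6], the corollary also excludes those from the shifted Poisson distribution, the Nakagami distribution with shape above 1, and the Weibull distribution with shape above 2.

The obstruction does not follow from positive definiteness or the triangle inequality. For example, the distribution $\chi_3$ gives
$$k(r)=\operatorname{erfc}(r/\sqrt2)=\frac2\pi\int_0^{\pi/2}e^{-r^2/(2\sin^2\vartheta)}\,d\vartheta .$$
This function is positive-definite in every dimension, and $1-k$ defines a metric by concavity. Yet no random partition of the plane realizes it.

### 4.3 Discussions

We note three points about the scope of the results.

First, $s$ is the maximum number of nonzero complex entries. A complex entry is a cosine–sine pair, so our constructions use at most $2s$ real entries. The lower bounds apply to real maps as they stand.

Second, Theorem 3 concerns maps that are exact on the diagonal, as (2) requires. It does not conflict with the smooth one-entry maps of [11], whose features vanish on the walls of the grid.

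Third, the constants are not optimized, and we make no claim about empirical performance. We also do not know whether the constant in Corollary 2 can be chosen independently of $d$ when $s=\lceil2\nu\rceil$. Theorem 9 gives this uniformity for every polynomial rate of decay.

## 5 Summary of Contributions and Conclusion

The variance advantage of random binning extends to smooth, non-product kernels, and the sparsity it requires can be computed exactly.

First, every Sobolev kernel of order $\nu$ has an unbiased unit-norm map with $\min\{\lceil2\nu\rceil,d+1\}$ nonzero entries whose variance is bounded by a multiple of the envelope. For Matérn kernels this recovers the error formula of [6] up to a constant, and no sparser map does so.

Second, for every smaller $s$, the optimal decay exponent of the variance is $4\nu(s-1)/(2\nu-s+1)$. For Matérn kernels it is attained with constants independent of the dimension.

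Third, Polya's characterization does not carry over to isotropic partitions. In the gamma family, the shape 2 used by Rahimi and Recht is the largest for which such partitions exist.
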